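\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bx}{\mathbf{x}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\E}{\mathrm{E}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Content Identification with Arbitrary One-Way Hashes: Exact Limits for Binary Erasures and Constant-Factor Limits for Memoryless Sources}
\author{Claude}
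\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rights holder gives a security company hashes of $2^{nR}$ items of content. The company must identify noisy copies of the items, but should be unable to reconstruct an item within distortion $\alpha$ from the hashes alone, even with $2^{nL}$ guesses. The known capacity formula for this setting assumes letter-by-letter hashing and one guess. We allow arbitrary hashes of unrestricted length. For uniform binary content, Hamming distortion and an erasure channel of capacity $t$, we prove that for $0<\alpha<1/2$ and $0<L<1-h(\alpha)$ the capacity is $\max\{t-L,\,t(1-\theta)\}$, where $\theta\in(2\alpha,1)$ solves $\theta(1-h(\alpha/\theta))=L$. The same rate is achievable over an unknown memoryless channel with mutual information at least $t$. The converse rests on a sharp lossy form of Shearer's inequality on the binary cube. For every finite memoryless source, channel and distortion measure, we determine the best exponent $L$ within a factor of two. We also bound it by $e/(e-1)$ times the concave envelope of a single-letter expression, and show that this constant is optimal. The exponent is found exactly when the noisy copy itself yields distortion at most $\alpha$, under logarithmic loss, and at small Hamming distortion for strictly positive channels.
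\end{abstract}

\section{Introduction}

Content identification systems recognize an uploaded file by comparing it with stored hashes of protected works. When the search is outsourced, the hashes must meet two demands. They must be robust, so that a degraded copy is recognized. They must also be approximately one-way, so that whoever holds them cannot rebuild a usable version of the work. This paper asks how much of the first property must be given up to obtain the second.

Altu\u{g} et al.\ \cite{Alt08} modelled the problem as communication with asymmetric codebooks: the library is the encoder's codebook and the hashes are the decoder's. They took the hash to be a memoryless channel, and left arbitrary mappings between the codebooks for future work \cite[Remark 2.1(vii)]{Alt08}. Tun\c{c} et al.\ \cite{Tunc} added a one-wayness requirement, namely that every estimate of the content formed from the hashes has expected distortion at least $\alpha$. For memoryless hashes they showed that the capacity is the maximum of $I(U;Y)$ under the corresponding single-letter constraint.

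That formula does not bound general hashes. The hash of a binary file could be the unordered pair consisting of the file and its complement. This loses no identification rate and forces every estimate to have distortion $1/2$, although two guesses recover the file. Schieler and Cuff identified this weakness of distortion-based secrecy \cite{SC14}, and proposed to let the attacker output a list of $2^{nL}$ estimates \cite{SC16}. We adopt their criterion, which reduces to that of \cite{Tunc} at $L=0$. We study the largest exponent $L^*(R,\alpha)$ that any hash can offer at identification rate $R$.

Our main result, Theorem~\ref{thm:binary}, gives $L^*$ at all rates and distortions for uniform binary content under Hamming distortion and erasures. It also covers an unknown memoryless channel for which only a lower bound on the mutual information is given. One of two simple hashes is always optimal: a random bin index of the content, or a random sample of its bits. No combination of the two does better, and neither does any other distribution of the library.

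The converse needs a new inequality, Theorem~\ref{thm:shearer}. Suppose that a set $A\subseteq\{0,1\}^n$, projected onto a random fraction $t$ of the coordinates, has on average at most $t\theta n$ bits of log-size. Shearer's inequality \cite{Shearer} says that $A$ is no larger than a subcube of dimension $\theta n$. We prove that, to first order in the exponent, $A$ is also no harder to cover than this subcube by Hamming balls of radius $\delta\theta n$, whenever $\delta<1/2$ and $1-h(\delta)\ge t$. As a by-product we find the largest erasure probability at which every list-decodable binary code of a given rate and radius has sublinear equivocation.

For arbitrary finite memoryless sources and channels, Theorem~\ref{thm:general} gives single-letter bounds on $L^*$ that are within a factor of two, and a further upper bound with the optimal constant $e/(e-1)$. The bounds meet in three broad cases (Corollary~\ref{cor:exact}). They cannot always meet, because the single-letter lower bound can be beaten (Proposition~\ref{prop:gap}). Throughout, the attacker has unlimited computing power but no copy of the content, and the hash length is unconstrained.

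Identification without privacy is treated in \cite{Willems,Tuncel,WO}. Privacy in related problems has been measured by information leakage \cite{KC}, and by equivocation or distortion under causal disclosure \cite{SCG}. The list and guessing criteria of \cite{SC16,IW} were developed for cipher systems. There the receiver holds a key that the attacker lacks, whereas here the receiver is the attacker. At zero distortion our problem is essentially the classical one of image sizes \cite[Ch.~15]{CK}. At positive distortion, cardinalities are replaced by covering numbers, and this is the new difficulty. Our achievability proof is a routine combination of binning, as in secure sketches \cite{DORS}, with the Chernoff argument of \cite{SC16}. The new work is in the converses.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:general} treats general sources, with achievability in Section~\ref{ssec:ach} and the converse in Section~\ref{ssec:conv}. Section~\ref{sec:binary} solves the binary case, and Section~\ref{sec:concl} concludes.

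\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}

Boldface letters denote vectors, $Z^{i}=(Z_1,\dots,Z_i)$, and $\bX_S=(X_i)_{i\in S}$. Logarithms are base $2$. We write $h$ for the binary entropy function, $\bar u=1-u$, $u*v=u\bar v+\bar uv$ and $[u]^+=\max\{u,0\}$. The information density is $\imath(x;z)=\log\frac{P(x,z)}{P(x)P(z)}$. A \emph{random set of density $t$} contains each of $1,\dots,n$ independently with probability $t$, independently of all other variables.

A sequence, or a tuple of sequences, is \emph{typical} if every entry of its type is within $n^{-1/3}$ of the underlying p.m.f. All terms $o(1)$ and $o(n)$ are uniform over the sequences and sets under discussion. For a finite alphabet, $\cN_\ep$ is a finite set of strictly positive p.m.f.s such that every p.m.f.\ $\nu$ satisfies $\nu'\ge2^{-\ep}\nu$ for some $\nu'\in\cN_\ep$. Such a set exists by compactness.

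\subsection{Problem Setup and Definitions}

Fix finite alphabets $\cX,\cY,\hat\cX$, a source $P_X$, and a channel $p(y|x)$ with output distribution $P_Y$. We may assume that $P_X$ and $P_Y$ are strictly positive. The library consists of $2^{nR}$ independent items $\bX(w)\sim P_X^n$.

\begin{definition}
A code of rate $R$ consists of an arbitrary randomized map from the library to a finite-valued decoder codebook $\bU$, and a decoder $g(\bU,\by)$. An index $W$ is drawn uniformly, independently of the library and of $\bU$. The item $\bX(W)$ passes through the memoryless channel to give $\bY$. The error probability is $P_e^{(n)}=\Pr(g(\bU,\bY)\ne W)$.
\end{definition}

The hash may thus use secret randomness and may process all items jointly. Let $d:\cX\times\hat\cX\to[0,\infty)$ and $d_n(\bx,\hat\bx)=\frac1n\sum_id(x_i,\hat x_i)$. A \emph{ball of radius $\alpha$} is a set $\{\bx:d_n(\bx,\hat\bx)\le\alpha\}$. We always assume $\alpha>d_0:=\max_x\min_{\hat x}d(x,\hat x)$. For Hamming distortion $d_0=0$.

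\begin{definition}
An attack of exponent $L\ge0$ assigns to each value of $(\bU,W)$ a nonempty list $\cL\subseteq\hat\cX^n$ with $|\cL|\le2^{nL}$. The triple $(R,\alpha,L)$ is achievable if there are codes of rate $R$ with $P_e^{(n)}\to0$ and
\begin{equation}\label{eq:security}
\liminf_{n\to\infty}\ \min_{\cL}\ \E\Big[\min_{\hat\bx\in\cL(\bU,W)}d_n(\bX(W),\hat\bx)\Big]\ge\alpha .
\end{equation}
The one-wayness exponent $L^*(R,\alpha)$ is the supremum of the achievable $L$. The capacity $C(\alpha,L)$ is the supremum of the achievable $R$. An empty supremum is $0$.
\end{definition}

\section{Arbitrary Hashes Under List Security Constraints: General Results}\label{sec:general}

\subsection{Bounds on the One-Wayness Exponent}

Let $r(\alpha|V)=\min\{I(X;\hat X|V):\E d(X,\hat X)\le\alpha\}$ be the conditional rate-distortion function, and let $r(\alpha)$ be the unconditional one. Call a finite-valued $V$ \emph{admissible} if $V\leftrightarrow X\leftrightarrow Y$ is a Markov chain, with $X\sim P_X$. For $0\le R\le I(X;Y)$, let $c=I(X;Y)-R$ be the rate that is given up. Maximizing over admissible $V$, define
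\begin{align}
\Lambda(R,\alpha)&=\max_{I(V;Y)\ge R}\big\{I(V;Y)-R+r(\alpha|V)\big\},\\
\Lambda^+(R,\alpha)&=c+\max_{I(V;Y)\ge R}r(\alpha|V,Y).
\end{align}
Let $\bar\Lambda(\cdot,\alpha)$ be the least concave majorant of $\Lambda(\cdot,\alpha)$ on $[0,I(X;Y)]$.

\begin{proposition}\label{prop:reg}
For fixed alphabets, $r(\alpha|V)$ is continuous in the law of $(V,X)$. Both maxima are attained by a $V$ with at most $|\cX|+1$ values. The functions $r,\Lambda,\Lambda^+,\bar\Lambda$ are continuous in $\alpha>d_0$, and $\Lambda^+$ is left-continuous in $R$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

\begin{theorem}\label{thm:general}
For $0<R<I(X;Y)$ and $\alpha>d_0$,
\begin{equation}\label{eq:general}
\min\{r(\alpha),\Lambda\}\ \le\ L^*(R,\alpha)\ \le\ \min\Big\{r(\alpha),\ \Lambda^+,\ \bar\Lambda+\frac{c}{e-1}\Big\}.
\end{equation}
In particular, $L^*\le2\min\{r(\alpha),\Lambda\}$ and $L^*\le\frac{e}{e-1}\bar\Lambda$.
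\end{theorem}

The last sentence follows from \eqref{eq:general}, because the choice $V=X$ gives $\Lambda\ge c$ and because $r(\alpha|V,Y)\le r(\alpha|V)$. The proof of \eqref{eq:general} uses four lemmas. The first is the type covering lemma \cite[Lemma 9.1]{CK}, applied to each set of coordinates on which $\bv$ is constant.

\begin{lemma}\label{lem:type}
Let $\bv$ be a sequence over a fixed finite alphabet. The sequences $\bx$ for which $(\bv,\bx)$ has a given type can be covered by $2^{nr(\alpha|V)+o(n)}$ balls of radius $\alpha$, where $r(\alpha|V)$ is evaluated at that type.
\end{lemma}

Call $B\subseteq\cY^n$ \emph{small} if $P_Y^n(B)\le n2^{-nR}$, and put $A(B)=\{\bx:p(B|\bx)\ge1/n\}$.

\begin{lemma}\label{lem:reduce}
Let $\cT\subseteq\cX^n$. Suppose that for every small $B$, the set $A(B)\cap\cT$ can be covered by $2^{nL}$ balls of radius $\alpha'$. Then, for any distribution of the library, every code of rate $R$ admits an attack of exponent $L$ with
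\begin{equation}\label{eq:attack}
\Pr\Big(\min_{\hat\bx\in\cL}d_n(\bX(W),\hat\bx)\le\alpha'\Big)\ge1-P_e^{(n)}-\frac2n-\Pr(\bX(W)\notin\cT).
\end{equation}
\end{lemma}
\begin{proof}
Given $\bU$, the regions $B_w=\{\by:g(\bU,\by)=w\}$ are disjoint. Hence $B_W$ is small with probability at least $1-1/n$. When it is small, the attacker lists the centers of a covering of $A(B_W)\cap\cT$. By the definition of $A(\cdot)$, the event that decoding is correct and $\bX(W)\notin A(B_W)$ has probability at most $1/n$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $B$ be small, let $\bX$ be any random vector in $A(B)$, and let $\bY$ be its channel output. Then
\[
I(\bX;\bY)\le\sum_i\E\,D(p(\cdot|X_i)\|P_Y)-nR+o(n).
\]
If $\bX$ takes only typical values, the right side is $nc+o(n)$.
\end{lemma}
\begin{proof}
By the blowing-up lemma \cite[Lemmas 5.1 and 5.4]{CK}, the set $B'$ of sequences within a suitable Hamming distance $o(n)$ of $B$ satisfies $P_Y^n(B')\le2^{-nR+o(n)}$, and $p(B'|\bx)\ge1-o(1)$ for all $\bx\in A(B)$. Data processing for the indicator of $B'$ gives $D(P_{\bY}\|P_Y^n)\ge nR-o(n)$. Finally, $I(\bX;\bY)+D(P_{\bY}\|P_Y^n)=\sum_i\E D(p(\cdot|X_i)\|P_Y)$.
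\end{proof}

\begin{lemma}\label{lem:greedy}
If every distribution on $A\subseteq\cX^n$ gives mass at least $\mu$ to some ball of radius $\alpha$, then $A$ is covered by at most $1+\mu^{-1}n\ln|\cX|$ such balls.
\end{lemma}
\begin{proof}
Apply the hypothesis repeatedly to the uniform distribution on the uncovered points. After $k$ steps at most $|\cX|^ne^{-\mu k}$ points remain.
\end{proof}

\subsection{Achievability}\label{ssec:ach}

The lower bound in \eqref{eq:general} is the case $\gamma=I(V;Y)$ of the next theorem.

\begin{theorem}[Achievability]\label{thm:ach}
Fix $p(v|x)$ and $0<R<\gamma\le H(V)$. If $0\le L<\min\{r(\alpha),\gamma-R+r(\alpha|V)\}$, then there are codes of rate $R$ that satisfy \eqref{eq:security} and have $P_e^{(n)}\to0$ uniformly over all channels from $\cX$ to $\cY$ with $I(V;Y)\ge\gamma$.
\end{theorem}
\begin{proof}
Choose $K\in(0,\gamma-R)$ with $L<L':=\min\{r(\alpha),K+r(\alpha|V)\}$. Let $N=\lceil2^{n(H(V)-K)}\rceil$, and let $b$ map sequences $\bv$ to $\{1,\dots,N\}$. Each item $\bX$ is hashed separately. Pass it through $p(v|x)$ to obtain $\bV$. Output $U=b(\bV)$ if $(\bV,\bX)$ is typical, and $U=0$ otherwise.

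For fixed $\hat\bx$, let $a(\bv)$ be the probability that $\bV=\bv$, that $(\bV,\bX)$ is typical, and that $d_n(\bX,\hat\bx)\le\alpha$. Counting by joint types, at most $2^{n(H(X|V)-r(\alpha|V))+o(n)}$ sequences $\bx$ contribute to $a(\bv)$. This count, and the same count without $\bv$, give
\[
a(\bv)\le2^{-n(H(V)+r(\alpha|V))+o(n)},\qquad\sum_\bv a(\bv)\le2^{-nr(\alpha)+o(n)}.
\]
Choose the values of $b$ independently and uniformly. By Chernoff's bound, a sum of independent $[0,a]$-valued variables exceeds twice its mean plus $n^2a$ with probability at most $e^{-n^2}$. A union bound therefore yields a map $b$ such that, for all $u\ge1$ and all $\hat\bx$,
\[
\Pr(U=u)\le3/N,\qquad\Pr(U=u,\ d_n(\bX,\hat\bx)\le\alpha)\le N^{-1}2^{-nL'+o(n)}.
\]
The hashes of the other items are independent of $(\bX,U)$. So any list comes within $\alpha$ of $\bX$ with probability at most $\Pr(U=0)+2^{n(L-L')+o(n)}\to0$. This proves \eqref{eq:security}.

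Fix $0<\ep<\gamma-R-K$. Let $\mathcal D(\by)$ be the set of $\bv$ whose empirical conditional entropy given $\by$ is at most $H(V)-\gamma+\ep$. It has at most $2^{n(H(V)-\gamma+\ep)+o(n)}$ elements. The decoder outputs the unique index whose hash lies in $b(\mathcal D(\bY))$, if there is one. The true index passes this test with probability tending to one, uniformly in the channel. Some other index passes with probability at most $2^{n(R+K-\gamma+\ep)+o(n)}\to0$.
\end{proof}

\subsection{Converse}\label{ssec:conv}

\begin{theorem}[Converse]\label{thm:conv}
If $L$ exceeds the right side of \eqref{eq:general}, there is $\alpha'<\alpha$ with the following property. Every code of rate $R$ admits an attack of exponent $L$ that comes within $\alpha'$ of $\bX(W)$ with probability at least $1-P_e^{(n)}-o(1)$.
\end{theorem}

Since $d$ is bounded, this gives the upper bound in \eqref{eq:general}.

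\begin{proof}
By continuity, $L$ still exceeds the right side of \eqref{eq:general} at some $\alpha'\in(d_0,\alpha)$. In this proof all balls have radius $\alpha'$, and $\Lambda,\Lambda^+,\bar\Lambda$ are evaluated at $\alpha'$. Let $\cT$ be the typical set, let $B$ be small, and put $A=A(B)\cap\cT$. By Lemma~\ref{lem:reduce} it suffices to cover $A$, which we may assume nonempty. The exponent $r(\alpha')$ suffices by Lemma~\ref{lem:type}. For the other two bounds fix $\ep>0$, and take $\cN_\ep$ on the alphabet $\cY$.

\emph{The bound $\Lambda^+$.} The attacker first guesses a noisy copy and then refines it. Let $Q=P_Y^n(\cdot|B)$. For each prefix $y^{i-1}$ choose $v_i\in\cN_\ep$ with $v_i\ge2^{-\ep}Q(\cdot|y^{i-1})$, arbitrarily if the prefix has probability zero. This defines a sequence $\bv(\by)$ over $\cN_\ep$. For $\bx\in A$, call $\by\in B$ \emph{good for $\bx$} if $p(\by|\bx)>0$ and the type $\hat P$ of $(\bv(\by),\bx,\by)$ satisfies
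\[
|\hat P(v,x,y)-\hat P(v,x)p(y|x)|\le n^{-1/3}\quad\text{for all }v,x,y.
\]
Under $p(\cdot|\bx)$, each of these differences is an average of $n$ martingale differences bounded by one. By Azuma's inequality, the good sequences have $p(\cdot|\bx)$-probability at least $1/(2n)$ for large $n$.

If $\by$ is good for $\bx$, then
\begin{equation}\label{eq:good}
p(\by|\bx)=2^{-nH(Y|X)+o(n)},\qquad Q(\by)\ge2^{n(R-H(Y))-o(n)}.
\end{equation}
Moreover,
\[
nH_{\hat P}(Y|V)\le-\sum_i\log v_i(y_i)\le-\log Q(\by)+n\ep\le n(H(Y)-R+\ep)+o(n).
\]
So $\hat P$ is within $o(1)$ of the law of $(V,X,Y)$ for an admissible $V$ with $I(V;Y)\ge R-2\ep$.

By \eqref{eq:good}, the sequences good for $\bx$ have $Q$-probability at least $2^{-nc-o(n)}$. With positive probability, a sample of $2^{n(c+\ep)}$ independent draws from $Q$ therefore contains a good sequence for every $\bx\in A$. Apply Lemma~\ref{lem:type} with side sequence $(\bv(\by),\by)$, for each sampled $\by$ and each type of a good triple. This covers $A$ with $2^{n\Lambda^+(R-2\ep,\alpha')+o(n)}$ balls. Now let $\ep\to0$ and use Proposition~\ref{prop:reg}.

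\emph{The bound $\bar\Lambda+c/(e-1)$.} Here the attacker guesses only part of a noisy copy. The averaging step below is the one used for the correlation gap of submodular functions \cite{CCPV}. Since $\Lambda+R$ is nonincreasing in $R$, the function $\bar\Lambda$ has a supporting line at $R$ with slope $-\lambda\le-1$. Evaluating this line at $I(V;Y)$ shows that every admissible $V$ satisfies
\begin{equation}\label{eq:line}
r(\alpha'|V)\le\bar\Lambda+\lambda\big(I(X;Y|V)-c\big).
\end{equation}
Let $\bX$ be any random vector in $A$. Put $f(s)=\frac1nI(\bX;\bY_S|S)$, where $S$ is a random set of density $s$. Then $f(0)=0$, and $f(1)\le c+o(1)$ by Lemma~\ref{lem:info}. The derivative
\[
f'(s)=\frac1n\sum_i\big[H(Y_i|\bY_{S\setminus i},S)-H(Y_i|X_i)\big]
\]
is nonincreasing. Average over $s\in[0,1]$ with the increasing density $e^s/(e-1)$. The average of $f+f'$ is $\frac e{e-1}f(1)$, and the average of $f'$ is at most $f(1)$. Hence for some $s$,
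\begin{equation}\label{eq:ode}
f(s)+\lambda f'(s)\le\lambda c+\frac c{e-1}+o(1).
\end{equation}
Fix this $s$ and let $Z=(S,\bY_S)$. Choose $v_i(Z)\in\cN_\ep$ with $v_i\ge2^{-\ep}\E[p(\cdot|X_i)|Z]$, and put $J=\frac1n\sum_iD(p(\cdot|X_i)\|v_i)$. If $Y_i'$ is a fresh channel output for the input $X_i$, then
\[
\E J\le\frac1n\sum_iI(X_i;Y_i'|Z)+\ep\le f'(s)+\ep.
\]
The type of $(\bv(Z),\bX)$ is within $o(1)$ of the law of $(V,X)$ for an admissible $V$ with $I(X;Y|V)\le J+o(1)$. Let $N$ be the number of balls that Lemma~\ref{lem:type} uses for this type. By \eqref{eq:line}, $\log N\le n(\bar\Lambda+\lambda(J-c))+o(n)$. Since $\E[\imath(\bX;Z)]^+\le nf(s)+1$, inequality \eqref{eq:ode} gives
\[
\E\big([\imath(\bX;Z)]^++\log N\big)\le n\Big(\bar\Lambda+\frac c{e-1}+\lambda\ep\Big)+o(n).
\]
Put $L'=\bar\Lambda+\frac c{e-1}+(\lambda+1)\ep$. By Markov's inequality, the event $\imath(\bX;Z)+\log N\le nL'$ has probability bounded away from zero.

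Let $\mu$ be the largest probability that $\bX$ gives to a ball. On this event $P(\bx,z)\le2^{nL'}N^{-1}P(\bx)P(z)$. For each $z$ and each type, the corresponding sequences $\bx$ have total probability at most $N\mu$. So the event has probability at most $2^{nL'+o(n)}\mu$, and $\mu\ge2^{-nL'-o(n)}$. Apply Lemma~\ref{lem:greedy} and let $\ep\to0$.
\end{proof}

\subsection{Tightness of the Bounds}

Let $G(R)$ be the maximum of $H(X|V,Y)$ over admissible $V$ with $I(V;Y)\ge R$.

\begin{corollary}\label{cor:exact}
Let $0<R<I(X;Y)$.
\begin{enumerate}
\item[(a)] If some function $\pi$ has $\E d(X,\pi(Y))\le\alpha$, then $L^*=\min\{r(\alpha),\,I(X;Y)-R\}$.
\item[(b)] Under logarithmic loss, where $\hat x$ is a p.m.f.\ and $d(x,\hat x)=-\log\hat x(x)$, we have $L^*=\min\{H(X)-\alpha,\ c+[G(R)-\alpha]^+\}$ for $0<\alpha<H(X)$.
\item[(c)] Under Hamming distortion, if all $p(y|x)>0$, there is $\alpha_0(R)>0$ such that $L^*=c+G(R)-h(\alpha)-\alpha\log(|\cX|-1)$ for $0<\alpha\le\alpha_0(R)$.
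\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

Case (a) applies when a reconstruction as good as the pirated copy counts as a breach. Each bit of one-wayness then costs exactly one bit of identification rate.

For uniform bits and a binary symmetric channel with crossover probability $p\in(0,1/2)$, case (a) gives $C(\alpha,L)=1-h(p)-L$ when $p\le\alpha<1/2$ and $L<1-h(\alpha)$. By Mrs.\ Gerber's lemma \cite{WZ}, case (c) reads $L^*=h(q)-h(\alpha)$, where $h(q*p)=1-R$.

\begin{proposition}\label{prop:gap}
The constant $e/(e-1)$ in Theorem~\ref{thm:general} cannot be reduced. In particular, the lower bound in \eqref{eq:general} is not always tight.
\end{proposition}
\begin{proof}
Let $k\ge2$ and $\ep<1/4$. Let $X=(X',X'')$ be two independent uniform bits. The channel shows $X'$ with probability $1/k$ and otherwise outputs an erasure. Reconstructions are pairs $(\nu',\nu'')\in\cN_\ep^2$, with $d=-\frac1k\log\nu'(X')-\log\nu''(X'')$ and $\alpha=1$.

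For any admissible $V$, estimate $X'$ from $V$ alone and spend all the rate on $X''$. Recall that the rate-distortion function under logarithmic loss is the positive part of entropy minus distortion \cite{CW}. This gives
\[
r(1|V)\le\big[H(X''|V)-1+\tfrac1kH(X'|V)+2\ep\big]^+\le I(X;Y|V)+2\ep.
\]
Hence $\Lambda\le c+2\ep$ at every rate, and so $\bar\Lambda\le c+2\ep$.

Now treat $k$ letters as one, and let $V=(X_1'\oplus X_j')_{j=2}^k$. Then $I(V;Y^k)=(1-1/k)^k$ and $H(X^k|V)=k+1$. Given $V$, the bits $X_j'$ determine one another. So any reconstruction with total expected distortion at most $k$ satisfies
\[
k\ge H(X_1'|\hat X^k,V)+\sum_jH(X_j''|\hat X^k,V)\ge H(X^k|\hat X^k,V).
\]
The conditional rate-distortion function of the block, and therefore also the unconditional one, is at least one bit. By Theorem~\ref{thm:ach}, $L^*\ge1/k$ for every $R<(1-1/k)^k/k$. Let $R$ approach this value and let $\ep\to0$. The resulting lower bound on $L^*/\bar\Lambda$ tends to $1/(1-(1-1/k)^k)$, which tends to $e/(e-1)$ as $k\to\infty$.
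\end{proof}

\section{Binary Alphabet Case With Hamming Distortion}\label{sec:binary}

In this section $\cX=\hat\cX=\{0,1\}$, $P_X$ is uniform, and $d$ is Hamming distortion. Fix $0<t<1$. Let $\mathcal F$ be any family of channels with a common finite output alphabet and $I(X;Y)\ge t$ that contains the erasure channel of capacity $t$. We require $P_e^{(n)}\to0$ uniformly over $\mathcal F$. The family may consist of the erasure channel alone. It may also contain all such channels, which models a pirate whose method of degradation is unknown. Write $r_b(u)=1-h(\min\{u,1/2\})$.

\begin{theorem}\label{thm:binary}
For $0<\alpha<1/2$ and $0<R<t$, with $\theta=1-R/t$,
\begin{equation}\label{eq:binary}
L^*(R,\alpha)=\min\Big\{1-h(\alpha),\ \theta\max\{t,\ r_b(\alpha/\theta)\}\Big\}.
\end{equation}
Consequently, for $0<L<1-h(\alpha)$,
\begin{equation}\label{eq:cap}
C(\alpha,L)=\max\{t-L,\ t(1-\theta_L)\},
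\end{equation}
where $\theta_L\in(2\alpha,1)$ is the unique solution of $\theta\,r_b(\alpha/\theta)=L$. The converse holds in the strong form of Theorem~\ref{thm:conv}, and for every joint distribution of the library.
\end{theorem}

The first term of \eqref{eq:cap} is attained by binning and the second by sampling. Define $\delta_t\in(0,1/2)$ by $1-h(\delta_t)=t$. Binning is optimal exactly when $L\le t\alpha/\delta_t$. If $\alpha<\delta_t$, both regimes occur, and the capacity has a convex corner where they meet. The converse rests on the following inequality.

\begin{theorem}[Lossy Shearer inequality]\label{thm:shearer}
Let $0<\delta<1/2$, $s=1-h(\delta)$ and $0<t\le s$. Let $S$ be a random set of density $t$, and let $\bX$ be any random vector in $\{0,1\}^n$ with $H(\bX_S|S)\le t\theta n$.
\begin{enumerate}
\item[(a)] There is $\hat\bX$ with $I(\bX;\hat\bX)\le s\theta n$ and $\E d_n(\bX,\hat\bX)\le\delta\theta$.
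\item[(b)] For $n\ge n_0(\delta)$, some ball of radius $\delta\theta+2n^{-1/5}$ contains $\bX$ with probability at least $2^{-s\theta n-3n^{4/5}}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:greedy}, a set $A$ whose projections satisfy $\E\log|A_S|\le t\theta n$ is therefore covered by $2^{s\theta n+o(n)}$ balls of radius $\delta\theta+o(1)$. A subcube of dimension $\theta n$ shows that the exponent $s\theta$ is optimal. As $\delta\to0$, part (a) becomes Shearer's bound $H(\bX)\le\theta n$.

The proof observes the bits one at a time, each through a channel matched to its current posterior. That channel must be as informative as an erasure channel at this posterior, and no more informative at any other. It must also have a small error probability. The next lemma provides such a channel. At $q=1/2$ it is the familiar fact that an erasure channel is more capable than the symmetric channel of equal capacity \cite{Nair}.

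\begin{lemma}\label{lem:bit}
Let $0<\delta<1/2$, $s=1-h(\delta)$ and $q\in[0,1]$. There are a binary-input channel $T_q$ and an estimator of its input with the following properties.
\begin{enumerate}
\item[(i)] The mutual information $I_x$ across $T_q$ under a Bernoulli$(x)$ input satisfies $I_x\le sh(x)$ for all $x\in[0,1]$, with equality at $x=q$.
\item[(ii)] Under a Bernoulli$(q)$ input, the estimator errs with probability at most $\delta h(q)$.
\item[(iii)] If $\min\{q,\bar q\}\le\delta$, then $T_q$ is the erasure channel of capacity $s$, and an erasure is estimated by the likelier bit. Otherwise $T_q$ has a binary output $Z$, and under a Bernoulli$(q)$ input, $D(T_q(\cdot|a)\|P_Z)=-s\log\Pr(X=a)$ for $a=0,1$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:bit}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
A random set of density $t$ arises from one of density $s$ by keeping each element with probability $t/s$. By Shearer's inequality \cite{Shearer}, this retains at least a fraction $t/s$ of the entropy. So we may assume $t=s$. We may also assume $\theta\le1$.

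(a) For $i=1,\dots,n$, let $q_i=\Pr(X_i=1|Z^{i-1})$. Pass $X_i$ through $T_{q_i}$ to obtain $Z_i$, and let $\hat X_i$ be the resulting estimate. Put $\Sigma=\sum_ih(q_i)$. By Lemma~\ref{lem:bit},
\begin{equation}\label{eq:sigma}
I(\bX;\bZ)=\sum_iI(X_i;Z_i|Z^{i-1})=s\,\E\Sigma,\qquad n\,\E d_n(\bX,\hat\bX)\le\delta\,\E\Sigma .
\end{equation}
Let $\bY$ be the output of the erasure channel of capacity $s$, conditionally independent of $\bZ$ given $\bX$. We replace $\bY$ by $\bZ$ one coordinate at a time, as in the tensorization of the more capable order \cite{KM}. Put $O_i=(Z^{i-1},Y_{i+1},\dots,Y_n)$. Given $O_i$, the variables $Z_i$ and $Y_i$ are outputs of fixed channels with input $X_i$. Whatever the conditional law of $X_i$ may be, property (i) gives
\[
I(\bX;Z_i|O_i)\le sH(X_i|O_i)=I(\bX;Y_i|O_i).
\]
Thus $I(\bX;O_i,Z_i)\le I(\bX;O_i,Y_i)$. Chaining these $n$ inequalities gives $I(\bX;\bZ)\le I(\bX;\bY)=H(\bX_S|S)\le s\theta n$. Hence $\E\Sigma\le\theta n$, and (a) follows from \eqref{eq:sigma}.

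(b) We show that the single variable $\Sigma$ controls both information and distortion with high probability. Let $\phi_i$ denote either $\log\frac{T_{q_i}(Z_i|X_i)}{P(Z_i|Z^{i-1})}$ or the indicator of $\hat X_i\ne X_i$. In both cases $\E\phi_i^2$ is bounded by an absolute constant. We claim that there is a function $\chi_i$ of $Z^i$, with second moment bounded in terms of $\delta$, such that
\[
\E[\chi_i|\bX,Z^{i-1}]=\E[\phi_i|\bX,Z^{i-1}].
\]
Suppose first that $T_{q_i}$ is an erasure channel. The first choice of $\phi_i$ is then already a function of $Z^i$. For the second, take $(1-s)/s$ times the indicator that $Z_i$ is the less likely bit.

Suppose next that $T_{q_i}$ is binary, and let $\Delta=T_{q_i}(1|1)-T_{q_i}(1|0)$. The channel ignores its input with probability $1-|\Delta|$, so equality in (i) forces $|\Delta|\ge s$. By (iii), the two conditional means of $\phi_i$ lie in $[0,\log(1/\delta)]$. The two linear equations for $\chi_i$ have determinant $\Delta$, so their solution is bounded. This proves the claim.

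Now $\phi_i-\chi_i$ is a martingale difference for the filtration generated by $(\bX,Z^i)$. Also $\chi_i-\E[\phi_i|Z^{i-1}]$ is a martingale difference for the filtration generated by $Z^i$. Apply Chebyshev's inequality to both sums. With probability $1-O(n^{-3/5})$,
\[
\imath(\bX;\bZ)\le s\Sigma+n^{4/5},\qquad n\,d_n(\bX,\hat\bX)\le\delta\Sigma+n^{4/5}.
\]
By Markov's inequality, $\Sigma\le\theta n+n^{4/5}$ with probability at least $n^{-1/5}/2$. So for large $n$, the event
\[
\imath(\bX;\bZ)\le s\theta n+2n^{4/5},\qquad d_n(\bX,\hat\bX)\le\delta\theta+2n^{-1/5}
\]
has probability at least $n^{-1/5}/4$. Under the product of the laws of $\bX$ and $\bZ$, its probability is therefore at least $2^{-s\theta n-3n^{4/5}}$. Since $\hat\bX$ is a function of $\bZ$, some value of $\bZ$ supplies the required ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{Achievability.} Theorem~\ref{thm:ach} with $V=X$ and $\gamma=t$ achieves every $L<\min\{1-h(\alpha),t\theta\}$. Next let $V$ be $X$ erased with probability $\theta'<\theta$. Then $I(V;Y)\ge(1-\theta')t>R$ for every channel in $\mathcal F$, and $r(\alpha|V)=\theta'r_b(\alpha/\theta')$. Letting $\theta'\to\theta$ achieves every $L<\theta r_b(\alpha/\theta)$.

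\emph{Converse.} We use only the erasure channel, and apply Lemma~\ref{lem:reduce} with $\cT=\{0,1\}^n$. If $L>1-h(\alpha)$, then $2^{nL}$ balls of some radius $\alpha'<\alpha$ cover the whole cube.

Suppose instead that $L>\theta\max\{t,r_b(\alpha/\theta)\}$. Choose $0<\delta<\min\{\delta_t,\alpha/\theta\}$ with $s\theta<L$, where $s=1-h(\delta)>t$. Let $B$ be small. Since $D(p(\cdot|x)\|P_Y)=t$ for both inputs, Lemma~\ref{lem:info} shows that every random vector in $A(B)$ satisfies
\[
H(\bX_S|S)=I(\bX;\bY)\le n(t-R)+o(n)=t\theta n+o(n).
\]
By Theorem~\ref{thm:shearer}(b) and Lemma~\ref{lem:greedy}, $A(B)$ is covered by $2^{s\theta n+o(n)}$ balls of radius $\delta\theta+o(1)$. Thus \eqref{eq:attack} holds for any $\alpha'\in(\delta\theta,\alpha)$ and large $n$, whatever the distribution of the library. This proves \eqref{eq:binary}. Formula \eqref{eq:cap} follows because $\theta r_b(\alpha/\theta)$ increases strictly from $0$ to $1-h(\alpha)$ on $[2\alpha,1]$.
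\end{proof}

Pernice, Sprumont and Wootters \cite{PSW} showed that list-decodable codes of large enough distance tolerate random noise up to their list-decoding radius. For erasures and the weaker goal of sublinear equivocation, Theorem~\ref{thm:shearer} gives the exact threshold at every rate.

\begin{corollary}
Consider binary codes with rates tending to $\rho>0$ in which every ball of radius $\alpha\in(0,1/2)$ contains at most $2^{o(n)}$ codewords. Define $\delta\in(0,1/2)$ by $\delta/(1-h(\delta))=\alpha/\rho$. A uniformly chosen codeword sent with erasure probability $h(\delta)$ has $H(\bX|\bY)=o(n)$. No larger erasure probability has this property for all such codes.
\end{corollary}
\begin{proof}
If the first claim fails, then $H(\bX_S|S)\le(\rho-\ep)n$ for some $\ep>0$ and infinitely many $n$. Apply Theorem~\ref{thm:shearer}(b) with $t=s$ and $\theta=(\rho-\ep)/s$. It gives a ball of radius below $\alpha$ with at least $2^{\ep n-o(n)}$ codewords, a contradiction.

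For the second claim, note that $\rho\le1-h(\alpha)$, so $\delta\ge\alpha$. Take codes of length $\alpha n/\delta$ that achieve list-decoding capacity at radius $\delta$, and pad them with zeros. For erasure probabilities above $h(\delta)$, the capacity of the unpadded coordinates is less than $\rho n$ by a linear amount.
\end{proof}

\section{Conclusions}\label{sec:concl}

We studied the trade-off between identification rate and one-wayness with no restriction on the hash. For binary content with Hamming distortion, over an erasure channel or an unknown memoryless channel of guaranteed mutual information, the trade-off is \eqref{eq:cap}. For general finite memoryless sources the exponent is determined within a factor of two, and exactly in the cases of Corollary~\ref{cor:exact}. We have not determined it for a single known binary symmetric channel throughout the range $\alpha_0(R)<\alpha<p$, nor under a constraint on the hash length.

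\appendices
\section{Proofs of Proposition~\ref{prop:reg} and Corollary~\ref{cor:exact}}\label{app:reg}

\emph{Proposition~\ref{prop:reg}.} For every law, $r(\cdot|V)$ is convex, nonincreasing and at most $\log|\cX|$ on $[d_0,\infty)$. Its slope at $\alpha$ is thus at most $\beta_0=\log|\cX|/(\alpha-d_0)$ in magnitude. This uniform bound gives all the claims of continuity in $\alpha$. By duality,
\[
r(\alpha|V)=\max_{0\le\beta\le\beta_0}\big\{\E F_\beta(P_{X|V})-\beta\alpha\big\},
\]
where $F_\beta(\nu)$ is the minimum of $I(X;\hat X)+\beta\E d(X,\hat X)$ for $X\sim\nu$. Since $F_\beta(\nu)$ is jointly continuous, $r(\alpha|V)$ is continuous in the law.

Fix an optimal $\beta$. The support lemma \cite[Lemma 15.4]{CK} reduces $V$ to $|\cX|+1$ values while preserving $P_X$, $H(Y|V)$ and either $\E F_\beta(P_{X|V})$ or $\E F_\beta(P_{X|VY})$. The objective does not decrease. Compactness then gives attainment of the maxima and left-continuity in $R$.

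\emph{Corollary~\ref{cor:exact}.} In case (a), $r(\alpha|V,Y)=0$ for all $V$. So $\Lambda^+=c\le\Lambda$.

For the other two cases we use the identity
\begin{equation}\label{eq:id}
I(V;Y)-R+H(X|V)=c+H(X|V,Y).
\end{equation}
In case (b), $r(\alpha|V)=[H(X|V)-\alpha]^+$ \cite{CW}. Hence $\Lambda^+=c+[G(R)-\alpha]^+$. By \eqref{eq:id} and $\Lambda\ge c$, this is at most $\Lambda$. To apply Theorem~\ref{thm:general}, restrict the reconstructions to $\cN_\ep$. Rounding to $\cN_\ep$ raises every distortion by at most $\ep$. So each restricted exponent or rate-distortion function at $\alpha$ lies between its unrestricted values at $\alpha$ and $\alpha-\ep$. Let $\ep\to0$.

In case (c), put $\varphi=h(\alpha)+\alpha\log(|\cX|-1)$. Fano's inequality and \eqref{eq:id} give $\Lambda\ge c+G(R)-\varphi$. They also give $r(\alpha)\ge H(X)-\varphi\ge c+G(R)-\varphi$. It remains to bound $\Lambda^+$.

The maximum of $H(X|V,Y)$ subject to $X\sim\nu$ and $I(X;Y|V)\le u$ is concave in $(\nu,u)$ and nondecreasing in $u$. Let $\ell(\nu,u)$ be a supporting affine function at the interior point $(P_X,c)$. It is nondecreasing in $u$, and $\ell(P_X,c)=G(R)$. With $I_\nu$ the mutual information under the input $\nu$, the gap
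\[
\ell(\nu,I_\nu)-H_\nu(X|Y)=\ell(\nu,I_\nu)+I_\nu-H(\nu)
\]
is nonnegative. Because the channel is positive, $I_\nu$ is Lipschitz, whereas $H(\nu)$ has infinite inward slope on the boundary of the simplex. So the gap does not vanish on the boundary. Hence there is $\eta>0$ such that the gap is at least $\eta$ whenever $\min_x\nu(x)\le\eta$.

Take $\alpha$ so small that $\varphi\le\eta$ and $\alpha\le\eta\min_{x,y}p(y|x)$. If $\min_x\nu(x)\le\eta$, use $r_\nu(\alpha|Y)\le H_\nu(X|Y)$. Otherwise every posterior probability given $Y$ is at least $\alpha$, and then Fano's bound is tight \cite{Erokhin}: $r_\nu(\alpha|Y)=H_\nu(X|Y)-\varphi$. In both cases $r_\nu(\alpha|Y)\le\ell(\nu,I_\nu)-\varphi$. Averaging over $\nu=P_{X|V}$ gives $\Lambda^+\le c+G(R)-\varphi$. \qed

\section{Proof of Lemma~\ref{lem:bit}}\label{app:bit}

By symmetry assume $q\le1/2$. If $q\le\delta$, the erasure channel has $I_x=sh(x)$. Its error probability is $h(\delta)q\le\delta h(q)$, because $h(u)/u$ is decreasing. If $q=1/2$, take the symmetric channel with crossover probability $\delta$. It satisfies (ii) and (iii), and Step 4 below gives (i). It remains to treat $\delta<q<1/2$, where the estimate will be $Z$ itself.

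Put $\eta=h(q)$. For $0\le\xi\le\delta\eta$, consider two joint laws of binary $(X,Z)$ with $\Pr(X=1)=q$ and $\Pr(X\ne Z)=\xi$:
\begin{itemize}
\item under $P_{0,\xi}$, the error $X\oplus Z$ is independent of $Z$, and $\Pr(Z=1)=(q-\xi)/(1-2\xi)$;
\item under $P_{1,\xi}$, each of the two kinds of error has probability $\xi/2$.
\end{itemize}
Both exist because $\xi<q$. For $0\le\tau\le1$, let $P_{\tau,\xi}=\bar\tau P_{0,\xi}+\tau P_{1,\xi}$. Write $\psi(u)=-u\log u$ and $\pi=\Pr(X=1|Z)$, and define
\[
\kappa_1=\frac{D(P_{Z|X=1}\|P_Z)}{\log(1/q)}=1-\frac{\E\psi(\pi)}{\psi(q)},\qquad
\kappa_0=\frac{D(P_{Z|X=0}\|P_Z)}{\log(1/\bar q)}=1-\frac{\E\psi(\bar\pi)}{\psi(\bar q)}.
\]
These are continuous in $(\tau,\xi)$, and $I(X;Z)=\kappa_1\psi(q)+\kappa_0\psi(\bar q)$. We look for a point with $\kappa_0=\kappa_1=s$.

\emph{Step 1: $H(X|Z)\ge\eta h(\xi/\eta)$ under every $P_{\tau,\xi}$.} Conditional entropy is concave in the joint law, so it suffices to check $\tau=0$ and $\tau=1$. At $\tau=0$ we have $H(X|Z)=h(\xi)\ge\eta h(\xi/\eta)$, since $\eta\le1$. At $\tau=1$ the difference between the two sides is
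\[
\Xi(\xi)=q\,h\Big(\frac\xi{2q}\Big)+\bar q\,h\Big(\frac\xi{2\bar q}\Big)-\eta\,h\Big(\frac\xi\eta\Big).
\]
Consider $\Xi$ on the larger interval $[0,m/2]$, where $m=4q\bar q$. Recall that $m\le\eta\le1$. Then
\[
(\ln2)\,\Xi''(\xi)=\frac1{\eta-\xi}-\frac{1-\xi}{m-2\xi+\xi^2}\le0,
\]
because $(1-\xi)(\eta-\xi)\ge(1-\xi)(m-\xi)\ge m-2\xi+\xi^2>0$. Also $\Xi(0)=0$ and $\Xi(m/2)=\eta-\eta h(m/(2\eta))\ge0$. Hence $\Xi\ge0$.

\emph{Step 2: $\kappa_1\le\kappa_0$ at $\tau=0$.} For $0<u<1/2$ let
\[
\omega(u)=\frac{\psi(u)-\psi(\bar u)}{(1-2u)h(u)}.
\]
With $w=(1-2u)^2$, Taylor expansion at $u=1/2$ gives
\[
(\ln2)\,h(u)=\sum_{k\ge1}\frac{1-w^k}{2k(2k-1)},\qquad
(\ln2)\,\frac{\psi(u)-\psi(\bar u)}{1-2u}=\sum_{k\ge1}\frac{1-w^k}{2k(2k+1)}.
\]
So $\omega$ is the average of the increasing sequence $\frac{2k-1}{2k+1}$ with weights proportional to $\frac{1-w^k}{2k(2k-1)}$. For $l>k$, the ratio $(1-w^l)/(1-w^k)$ increases with $w$. Therefore $\omega$ increases with $w$, and decreases with $u$.

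Under $P_{0,\xi}$ we have $\pi\in\{\xi,\bar\xi\}$ and $\Pr(Z=0)-\Pr(Z=1)=(1-2q)/(1-2\xi)$. For $\xi>0$ it follows that
\[
\frac{\E\psi(\pi)-\E\psi(\bar\pi)}{\E\psi(\pi)+\E\psi(\bar\pi)}=(1-2q)\,\omega(\xi)\ge(1-2q)\,\omega(q)=\frac{\psi(q)-\psi(\bar q)}{\psi(q)+\psi(\bar q)}.
\]
This is equivalent to $\kappa_1\le\kappa_0$. At $\xi=0$ both equal one.

\emph{Step 3: $\kappa_1\ge\kappa_0$ at $\tau=1$.} Here $P_Z=P_X$. With $\sigma=1-\xi/(2q\bar q)$, we have $\Pr(Z=1|X=1)=q+\sigma\bar q$ and $\Pr(Z=0|X=0)=\bar q+\sigma q$. Regard $k=\kappa_1-\kappa_0$ as a function of $\sigma\in[0,1]$. Then $k(0)=k'(0)=k(1)=0$, and
\[
(1-\sigma)\,k''(\sigma)=\frac{\bar q}{(q+\sigma\bar q)\ln(1/q)}-\frac{q}{(\bar q+\sigma q)\ln(1/\bar q)}.
\]
Since $q<\bar q$, the ratio of the first term to the second decreases in $\sigma$. So $k$ is first convex and then concave. It is nonnegative on the convex part because $k(0)=k'(0)=0$. It is then nonnegative on the concave part because $k(1)=0$.

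The function $H(X|Z)-h(\delta)\eta$ is negative at $\xi=0$, and by Step 1 it is nonnegative at $\xi=\delta\eta$. The function $\kappa_1-\kappa_0$ is nonpositive at $\tau=0$ and nonnegative at $\tau=1$. By the Poincar\'e--Miranda theorem, two continuous functions with these signs on the two pairs of opposite sides of a rectangle have a common zero. At that point $I(X;Z)=s\eta$, so $\kappa_0=\kappa_1=s$, and the error probability is $\xi\le\delta h(q)$. Let $T_q=P_{Z|X}$. It satisfies (ii) and (iii).

\emph{Step 4: property (i).} Let $F(x)=I_x-sh(x)$. Then $F(0)=F(q)=F(1)=0$. By (iii),
\[
F'(q)=D(T_q(\cdot|1)\|P_Z)-D(T_q(\cdot|0)\|P_Z)-s\log(\bar q/q)=0.
\]
By Rolle's theorem, $F''$ has zeros $x_1\in(0,q)$ and $x_2\in(q,1)$. Put $\Delta=T_q(1|1)-T_q(1|0)\ne0$ and $z=T_q(1|0)+\Delta x$. Then
\[
(\ln2)\,F''(x)=\frac{s\,z\bar z-\Delta^2x\bar x}{x\bar x\,z\bar z}.
\]
The numerator is a quadratic in $x$ with leading coefficient $(1-s)\Delta^2>0$. Thus $F$ is concave on $[x_1,x_2]$ and convex on $[0,x_1]$ and $[x_2,1]$. On the middle interval $F\le F(q)=0$, because $F'(q)=0$. On each outer interval $F\le0$, because it is convex there and nonpositive at both ends. \qed

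\end{document}
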